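# Collaborative online ranking with private rating scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Raters who agree on which items are better often disagree on how many stars an item deserves. We ask whether such raters can still profit from collaborative online ranking. There are $N$ tasks and $k$ ranks, and one instance of norm at most 1 arrives per round. The benchmark has a shared weight vector of norm at most $U$, personal corrections of total squared norm at most $V^2$, arbitrary ordered thresholds for each task, and total hinge loss at most $L$. We give a deterministic algorithm that, knowing $U,V,L$, spends $O(d\log k)$ time per round in dimension $d$ and makes at most
$$L+O\Big(\sqrt{(U^2+V^2+Nk)L}+U^2+V^2+Nk\log(2+U/k)\Big)$$
mistakes. For $U\ge 2k$ and sufficiently large $d$, the excess over $L$ is optimal among deterministic algorithms up to a constant factor. In contrast, for $U\ge6$ and $d>N$, the collaborative ranker COR-LT can be forced to make $\Omega(NkU^2)$ mistakes even when $V=L=0$. For two ranks, $U\ge12$ and $d\ge4$, no fixed kernel has a worst-case Perceptron margin bound below order $NU^2$.

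**Keywords** Ordinal regression · Online learning · Multitask learning · Mistake bounds

## 1 Introduction

A threshold ranker assigns a rating in two steps. A weight vector gives the item a score, and a list of thresholds converts the score into a rank. The weight vector describes a rater's taste, while the thresholds describe the rater's use of the scale. A generous viewer and a severe viewer may order all movies identically and never give the same rating.

Li et al. [10] learn many such rankers together. Their algorithm COR-LT splits each weight vector into a global and a personal part, and it splits the thresholds in the same way. A difference in scale is therefore penalized like a difference in taste. This raises a question: *if raters share their taste but not their scales, how much is collaboration worth?*

One would hope to pay once for the taste and then for a binary search per threshold. The difficulty is that the two problems interfere. Every correction of the shared weight vector moves the scores of all raters, which can invalidate all the searches. Conversely, a misplaced threshold causes mistakes that damage the shared vector.

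We resolve this by *anchoring* each threshold to earlier instances of the same rater, so that it moves with the weight vector. The weight vector is updated with the difference between the current instance and the anchor, in which the rater's unknown threshold cancels. In the simplest version, each threshold stores one instance, one sign and one step size.

The gain can be large. Take two ranks, noise-free data, a common weight vector of norm $U=\sqrt N$, dimension $N+1$, and one instance per round. COR-LT makes $\Omega(N^2)$ mistakes in the worst case, whereas the anchored ranker makes $O(N\log N)$.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 presents the algorithms and their guarantees. Section 5 evaluates them against lower bounds, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related work

PRank [3] is the Perceptron for threshold rankers. Its guarantee depends on the Euclidean norm of the weights and thresholds together. Li et al. [10] combine this approach with the global-plus-personal decomposition of [5] and prove a regret bound of the same Euclidean kind.

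The multitask Perceptron [1] shares updates through an interaction matrix and is analyzed as a kernel Perceptron. Multitask mirror descent [2] attains regret of order $\sqrt{(1+\sigma^2(N-1))T}$ over $T$ rounds, where $\sigma^2$ is the normalized task variance. This is optimal for general convex losses. AdaTask [9] learns the task structure as well. When these methods are applied to rankers, the thresholds become part of the task parameters. Widely different scales then give constant variance even if the tastes are identical.

Multitask ordinal regression has also been studied in the batch setting [15]. Raters with a common order and unknown thresholds appear in [14], which counts the active queries needed to sort items.

If computation is ignored, the order of our first bound (Theorem 1) is available from a standard construction. One runs a learner for every discretized configuration of all thresholds and combines them by weighted majority [11]. This uses exponentially many learners. Our contributions are to attain that order at Perceptron-like cost, to determine the excess over $L$, and to separate both from linear sharing and kernel margin bounds.

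Several ingredients have precedents. Differencing within an individual removes fixed effects in panel data [12]. Shrinking a search step when the response reverses is the idea of Kesten's rule [8] and of psychophysical staircases [13]. We use the standard analysis of online gradient descent [16]. Harmonic analysis on the sphere was used for lower bounds against arbitrary kernels in [4], and low-dimensional halfspaces are known to admit only small margins in general [7]. Our kernel bound concerns the additional factor $N$ caused by private thresholds.

## 3 Problem setting

Let $k\ge2$. In round $t$ the learner receives a task $i_t\in[N]$ and an instance $\mathbf x_t\in\mathbb R^d$ with $\|\mathbf x_t\|\le1$. It predicts $\hat y_t\in[k]$ and then sees $y_t\in[k]$. A *mistake* is a round with $\hat y_t\ne y_t$, and the *rank loss* is $\sum_t|\hat y_t-y_t|$. For $r\in[k-1]$, put $l_t[r]=1$ if $y_t>r$ and $l_t[r]=-1$ otherwise.

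A *comparator* consists of weights $\mathbf w^i=\mathbf u+\mathbf v^i$ and real thresholds $b^i[1]\le\dots\le b^i[k-1]$. As in [10], its loss in round $t$ is
$$\ell_t=\sum_{r=1}^{k-1}\phi_{t,r},\qquad \phi_{t,r}=\max\{0,\,1-l_t[r](\mathbf w^{i_t}\cdot\mathbf x_t-b^{i_t}[r])\}.$$
For $U\ge1$ and $V,L\ge0$, a *$(U,V,L)$-sequence* is a sequence that has a comparator with
$$\|\mathbf u\|\le U,\qquad \sum_i\|\mathbf v^i\|^2\le V^2,\qquad \sum_t\ell_t\le L.$$
No relation is assumed between the thresholds of different tasks. We write
$$W^2=U^2+V^2,\qquad \Lambda=Nk\log_2(e+eU/k)\ \ge Nk.$$
All implied constants are absolute.

The protocol with one instance per round is that of [1, 2]. Li et al. also describe rounds in which all $N$ tasks predict before any feedback. In that protocol the factor $N$ in front of $U^2$ is unavoidable when $d\ge U^2$. An adversary shows the same new basis vector to every task and picks a rank in $\{1,2\}$ that at least half of them miss. Repeating this forces $N\lfloor U^2\rfloor/2$ mistakes on identical tasks.

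## 4 Anchored collaborative ranking

### 4.1 Anchored thresholds

The learner keeps weights $\hat{\mathbf w}^i=\hat{\mathbf u}+\hat{\mathbf v}^i$. Each threshold is represented by a *unit* $(i,r)$, which votes on whether task $i$ ranks an instance above $r$.

A unit is created with a seed instance $\mathbf x_0$, the sign $l_0=-1$, and a budget $H\in(0,1]$. When discussing one unit, we number its updates $s=1,\dots,m$ and write $(\mathbf x_s,l_s)$ for their instances and correct signs.

While waiting for update $s$, the unit has a probability vector $\pi_s$ on $\{0,\dots,s-1\}$ and an offset $D_s$. Its *anchor* and average sign are
$$\mathbf z_s=\sum_q\pi_s[q]\,\mathbf x_q,\qquad \bar l_s=\sum_q\pi_s[q]\,l_q.$$
Using the current weights, it votes $+1$ on $\mathbf x$ if
$$\hat{\mathbf w}^i\cdot\mathbf x\ \ge\ \hat{\mathbf w}^i\cdot\mathbf z_s-\bar l_s+D_s,\tag{1}$$
and $-1$ otherwise. It is updated only after a wrong vote. It then chooses a rate $\alpha_s\in(0,1]$ and sets
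$$\mathbf g_s=\alpha_sl_s(\mathbf x_s-\mathbf z_s),\qquad \hat{\mathbf u}\leftarrow\hat{\mathbf u}+\eta\mathbf g_s,\qquad \hat{\mathbf v}^i\leftarrow\hat{\mathbf v}^i+\eta\mathbf g_s.\tag{2}$$

Algorithm 1 assembles the units into a ranker. It does not need their thresholds to remain ordered.

---
**ALGORITHM 1: Anchored Collaborative Ranking**

**Input:** $U$, $\eta$, and a schedule for the units. **Initialize:** all weights zero, no units.

For each round, with task $i$ and instance $\mathbf x$:

1. Let $r_1<\dots<r_p$ be the ranks seen so far in task $i$. If $p=0$, predict 1 and go to step 4.
2. Position $j\in[p-1]$ has the vote of unit $(i,r_j)$. Position 0 votes $+1$ and position $p$ votes $-1$.
3. By bisection, find $j$ such that position $j-1$ votes $+1$ and position $j$ votes $-1$. Predict $r_j$.
4. Receive $y$. If $y$ is new for task $i$, record it and, if $y<k$, create unit $(i,y)$ with seed $\mathbf x$ and budget $H=\min\{1,(p+1)/U\}$.
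5. If $y$ is not new, update unit $(i,r_j)$ when $y>r_j$, and unit $(i,r_{j-1})$ when $y<r_j$.
---

The unit updated in step 5 has voted wrongly. Apart from at most $Nk$ rounds with a new rank, every mistake causes exactly one update.

A *schedule* specifies $\pi_s$, $D_s$ and $\alpha_s$. Define the *load* on example $q$ and the *gain* of the unit by
$$\lambda_q=\sum_{s>q}\alpha_sl_s\pi_s[q],\qquad G=\sum_{s=1}^m\alpha_s(1-l_sD_s).$$
The schedule is *admissible* if it always satisfies
$$|\lambda_0|\le H,\qquad 0\le\alpha_q-l_q\lambda_q\le1\quad(q\ge1).\tag{3}$$
The quantity $\alpha_q-l_q\lambda_q$ is the net coefficient of $l_q\mathbf x_q$ in $\sum_s\mathbf g_s$. Thus (3) says that reuse as an anchor never reverses an example's label and never makes the example count more than once.

**Lemma 1** *With an admissible schedule, Algorithm 1 satisfies, on every $(U,V,L)$-sequence,*
$$\sum_{\rm units}G\ \le\ L+\frac{W^2}{2\eta}+4\eta\sum_{\rm updates}\alpha_s^2+V^2+4Nk.$$
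*Moreover, $\sum_{\rm units}\log_2(1/H)\le\Lambda$.*

It remains to find admissible schedules whose gain grows with the number of updates. This problem involves only the signs $l_s$.

### 4.2 Anchoring at the last mistake

The first schedule anchors at the unit's previous example. Its threshold lies at distance $1/(2\alpha)$ from that example's score. When the sign reverses, this distance is halved and the rate is doubled, until the rate reaches $1/2$. A rater therefore has little influence on the shared vector while the search is still coarse.

---
**ALGORITHM 2: Staircase Schedule**

**Initialize:** $(\mathbf x',l')=(\mathbf x_0,-1)$ and $\alpha=H/2$.

**Vote** with threshold $\hat{\mathbf w}^i\cdot\mathbf x'-l'/(2\alpha)$.

**On an update** with $(\mathbf x,l)$:

1. If $l\ne l'$, set $\alpha\leftarrow\min\{2\alpha,1/2\}$.
2. Apply (2) with $\mathbf g=\alpha l(\mathbf x-\mathbf x')$.
3. Set $(\mathbf x',l')\leftarrow(\mathbf x,l)$.
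---

**Theorem 1** *Algorithm 1 with the staircase schedule and $\eta=1/4$ makes at most*
$$4L+12(U^2+V^2)+29\Lambda$$
*mistakes on every $(U,V,L)$-sequence.*

**Remark** This algorithm needs to know $U$, but not $V$, $L$ or the horizon. The shared vector is paid for once, and each private threshold has a logarithmic cost.

### 4.3 Anchoring at a block average

To reduce the coefficient of $L$ to 1, the rates must approach 1. Condition (3) then leaves little room for loads, so we spread each load over a block of examples. A block is stopped early if its signs become too unbalanced. In that case the offset has earned enough gain to pay for restarting with short blocks.

---
**ALGORITHM 3: Block Schedule**

**Initialize:** $(\mathbf z,\bar l)=(\mathbf x_0,-1)$, $\alpha=H/16$ and $h=16$.

Repeat:

1. Start a block with $n=S=0$.
2. Vote by (1) with $D=-16S/(\alpha h)$. On each update $(\mathbf x,l)$, apply (2) with rate $\alpha$, then set $n\leftarrow n+1$ and $S\leftarrow S+l$. Continue until $|S|=h$ or $n=h^2/4$.
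3. Replace $(\mathbf z,\bar l)$ by the average of the block's $n$ pairs $(\mathbf x,l)$.
4. If $|S|=h$ (an *exit*), set $h\leftarrow16$ and $\alpha\leftarrow\min\{\alpha,1/2\}$.
5. Otherwise, if $\alpha<1/2$, set $\alpha\leftarrow\min\{4\alpha,1/2\}$.
6. Otherwise, set $h\leftarrow2h$ and then $\alpha\leftarrow1-8/h$.
---

**Theorem 2** *Algorithm 1 with the block schedule and $\eta=W/(8\sqrt{W^2+L})$ makes at most*
$$L+O\Big(\sqrt{(W^2+Nk)L}+W^2+\Lambda\Big)$$
*mistakes on every $(U,V,L)$-sequence.*

**Remark** No logarithm appears under the square root, so the cost of locating the thresholds does not interact with the noise. Under either schedule a unit stores $O(1)$ vectors and scalars. If the seen ranks are kept in a balanced search tree, a round takes $O(d\log k)$ arithmetic operations, and the total storage is $O(Nkd)$ numbers.

## 5 Lower bounds and comparison

### 5.1 Arbitrary deterministic learners

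Every term in Theorem 2 is necessary.

**Theorem 3** *Let $U\ge2k$ and $d\ge2L+W^2$. Every deterministic learner makes at least*
$$L+\Omega\Big(\sqrt{(W^2+Nk)L}+W^2+\Lambda\Big)$$
*mistakes on some $(U,V,L)$-sequence.*

The same units also give the optimal order of the rank loss, the second performance measure of [10].

**Corollary 1** *Let $U\ge4$ and $d\ge2L+W^2$. The optimal worst-case rank loss of a deterministic learner on $(U,V,L)$-sequences is $\Theta(L+kW^2+Nk\log U)$. This order is attained in $O(dk)$ time per round.*

### 5.2 Linear sharing of updates

Let $A$ and $B$ be positive semidefinite $N\times N$ matrices, each with constant diagonal, such that $0<B_{11}\le A_{11}$. A *linear-sharing ranker* starts with zero weights and thresholds. It predicts $\min\{r:\hat{\mathbf w}^i\cdot\mathbf x<\hat b^i[r]\}$, where $\hat b^i[k]=\infty$.

After an example of task $i$, it selects a set $R\subseteq[k-1]$ that contains every $r$ with $l[r](\hat{\mathbf w}^i\cdot\mathbf x-\hat b^i[r])\le0$. For all tasks $j$ it then sets
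$$\hat{\mathbf w}^j\leftarrow\hat{\mathbf w}^j+A_{ji}\sum_{r\in R}l[r]\,\mathbf x,\qquad \hat b^j[r]\leftarrow\hat b^j[r]-B_{ji}\,l[r]\quad(r\in R).$$
Independent PRank has $A=B=I$. COR-LT with one instance per round has $A=B=\eta I+\tau\mathbf 1\mathbf 1^\top$, where $\eta,\tau>0$ are its two rates [10, Eq. (11)].

**Theorem 4** *Let $U\ge6$ and $d\ge N+1$. Every linear-sharing ranker makes at least $N(k-1)U^2/365$ mistakes on some $(U,0,0)$-sequence that uses only the ranks 1 and $k$.*

**Remark** The theorem counts actual mistakes, and it holds for every choice of COR-LT's two rates. On the same sequences Theorem 1 gives $O(U^2+\Lambda)$.

### 5.3 Arbitrary kernels

One might try to repair linear sharing with a nonlinear embedding of task–instance pairs. If the embedded data lie in the unit ball and are separated with margin 1 by a vector of norm $\Gamma$, the Perceptron margin bound is $\Gamma^2$.

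**Theorem 5** *Let $k=2$, $d\ge4$ and $U\ge12$. Let $\Phi$ map pairs $(i,\mathbf x)$ into the unit ball of a real Hilbert space. Suppose that for every $\|\mathbf u\|\le U$ and every $(b^1,\dots,b^N)\in[-U,U]^N$ there is a $\theta$ with $\|\theta\|\le\Gamma$ such that*
$$l(\mathbf u\cdot\mathbf x-b^i)\ge1\ \Longrightarrow\ l\langle\theta,\Phi(i,\mathbf x)\rangle\ge1$$
*for all $i$, all $\|\mathbf x\|\le1$ and $l=\pm1$. Then $\Gamma\ge U\sqrt N/36$.*

**Remark** Placing $(\mathbf x,-1)/\sqrt2$ in a separate block for each task gives $\Gamma\le2U\sqrt N$, even for $N$ unrelated weight vectors of norm at most $U$. With private thresholds, complete agreement in taste therefore improves the best worst-case margin bound by at most a constant factor.

## 6 Conclusions

When instances arrive one at a time, private rating scales need not reduce the value of collaboration. Anchored thresholds make the costs of taste and scale add, while under linear sharing they multiply. Under the assumptions of Theorem 3, the resulting excess over the comparator's hinge loss is optimal among deterministic learners.

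The results are worst-case statements, and we have not run experiments. Theorem 4 does not cover the two model-averaging algorithms of [10]. Our method stores a vector for every threshold, and we do not know whether this is necessary. In particular, for $V=0$, it remains open whether $O(d+Nk)$ numbers of logarithmic precision suffice for the additive bound.

## A Appendix

### A.1 Proof of Lemma 1

Fix a comparator. Clip the thresholds of task $i$ to $[-\|\mathbf w^i\|-1,\|\mathbf w^i\|+1]$. This preserves their order and increases no $\phi_{t,r}$. Put $b^i[0]=-\|\mathbf w^i\|-1$.

Update (2) adds $\eta\mathbf g_s$ to two blocks of $(\hat{\mathbf u},\hat{\mathbf v}^1,\dots,\hat{\mathbf v}^N)$. Expand the squared distance of this vector to $(\mathbf u,\mathbf v^1,\dots,\mathbf v^N)$ and telescope. With $\hat{\mathbf w}^i$ taken just before each update, this gives
$$\sum_{\rm updates}\mathbf g_s\cdot(\mathbf w^i-\hat{\mathbf w}^i)\le\frac{W^2}{2\eta}+\eta\sum\|\mathbf g_s\|^2\le\frac{W^2}{2\eta}+4\eta\sum\alpha_s^2.\tag{4}$$

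Now fix a unit $(i,r)$ and define the residuals
$$\rho_s=\mathbf w^i\cdot\mathbf x_s-b^i[r]-l_s.$$
Then $l_s\rho_s\ge-\phi_s$, where $\phi_s$ is the comparator's loss at threshold $r$ on that example. Since $\pi_s$ sums to one, the threshold cancels in
$$\mathbf w^i\cdot(\mathbf x_s-\mathbf z_s)=\rho_s-\sum_q\pi_s[q]\rho_q+l_s-\bar l_s.$$
The vote was wrong, so (1) gives $l_s\hat{\mathbf w}^i\cdot(\mathbf x_s-\mathbf z_s)\le l_s(D_s-\bar l_s)$. Hence
$$\mathbf g_s\cdot(\mathbf w^i-\hat{\mathbf w}^i)\ge\alpha_s(1-l_sD_s)+\alpha_sl_s\Big(\rho_s-\sum_q\pi_s[q]\rho_q\Big).$$
Summing over $s$ and using (3),
$$\begin{aligned}\sum_s\mathbf g_s\cdot(\mathbf w^i-\hat{\mathbf w}^i)&\ge G+\sum_{q\ge1}(\alpha_q-l_q\lambda_q)\,l_q\rho_q-\lambda_0\rho_0\\&\ge G-\sum_{q\ge1}\phi_q-H|\rho_0|.\end{aligned}\tag{5}$$

Suppose the seed arrived in round $t$, so that $y_t=r$. Then $\rho_0\le\phi_{t,r}$. With $\phi_{t,0}=0$, we also have $b^i[r-1]-\mathbf w^i\cdot\mathbf x_0\le\phi_{t,r-1}$. Therefore
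$$|\rho_0|\le\ell_t+b^i[r]-b^i[r-1].$$
Each round creates or updates at most one unit, and $H\le1$. The loss terms in (5), including those of the seeds, therefore total at most $L$. The threshold gaps of task $i$ contribute at most
$$\min\{1,k/U\}\,(2\|\mathbf w^i\|+2)\le2k+2\|\mathbf v^i\|+2\le4k+\|\mathbf v^i\|^2.$$
Summing (5) over the units and comparing with (4) proves the first claim.

For the second claim, the units of one task satisfy
$$\sum\log_2\frac1H\le\sum_{j=1}^k\log_2\frac{U+k}{j}\le k\log_2\frac{e(U+k)}k,$$
because $k!\ge(k/e)^k$. ∎

### A.2 Proof of Theorem 1

The staircase schedule has $\pi_s[s-1]=1$ and $D_s=l_{s-1}(1-1/(2\alpha_{s-1}))$, with $\alpha_0=H/2$.

*Admissibility.* We have $|\lambda_0|\le2\alpha_0=H$. For $1\le q<m$, the coefficient $\alpha_q-l_q\lambda_q$ is 0 if $l_{q+1}=l_q$, and it is $\alpha_q+\alpha_{q+1}\le1$ otherwise. For $q=m$ it is $\alpha_m$.

*Gain.* An update with $l_s=l_{s-1}$ gains exactly $1/2$. A reversal gains $\alpha_s(2-1/(2\alpha_{s-1}))$. This equals $1/2$ if $\alpha_{s-1}=1/2$ and is at least $-1$ otherwise. The latter case occurs at most $\lceil\log_2(1/H)\rceil$ times, so
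$$G\ge\frac m2-\frac32\Big(1+\log_2\frac1H\Big).\tag{6}$$

Let $M$ be the total number of updates. Lemma 1 with $\eta=1/4$ and $\alpha_s\le1/2$ gives
$$\frac M2-\frac32(Nk+\Lambda)\le L+2W^2+\frac M4+V^2+4Nk.$$
Thus $M\le4L+12W^2+6\Lambda+22Nk$. There are at most $M+Nk$ mistakes, and $Nk\le\Lambda$. ∎

### A.3 Proof of Theorem 2

Call a block *slow* if $\alpha<1/2$ and *fast* otherwise. Slow blocks have $h=16$, and fast blocks have $\alpha=1-8/h$. All slow blocks precede all fast blocks.

*Admissibility.* The seed anchors only the first block, so $|\lambda_0|\le16\cdot H/16=H$. An example in a completed block with parameters $(\alpha,h)$ and length $n$ anchors only the next block, with weight $1/n$. If the next block has parameters $(\alpha',h')$, the example's load is at most $\alpha'h'/n$ in absolute value. It therefore suffices to check that $\alpha'h'\le n\min\{\alpha,1-\alpha\}$.

| Completed block | $n$ | $n\min\{\alpha,1-\alpha\}$ | $\alpha'h'$ |
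|---|---|---|---|
| slow, exit | $\ge16$ | $\ge16\alpha$ | $16\alpha$ |
| slow, no exit | $64$ | $64\alpha$ | $\le64\alpha$ |
| fast, exit | $\ge h$ | $\ge8$ | $8$ |
| fast, no exit | $h^2/4$ | $2h$ | $\le2h$ |

Examples in an unfinished block have load zero.

*Gain.* Each update increases $S^2$ by $2lS+1$. The products $lS$ over a block therefore sum to $(S^2-n)/2$, where $S$ and $n$ now denote the final values. The block's length minus its gain is
$$\Delta=(1-\alpha)n+\frac8h(n-S^2).$$
This identity also holds for an unfinished block.

A slow block has $\Delta\le96-S^2/2$, which is negative at an exit. Each slow rate is used by at most one block that does not exit, and there are at most $1+\log_4(8/H)$ slow rates. The slow blocks thus contribute at most $240+48\log_2(1/H)$.

A fast block has $\Delta=(8/h)(2n-S^2)$. This is always at most $4h$, and it is at most $-4h$ at an exit. Split the fast blocks into runs, ending a run at each exit. The values of $h$ in a run are $16,32,\dots,h^*$. A run that ends in an exit contributes at most $4(h^*-16)-4h^*<0$.

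A final run without an exit contributes at most $8h^*$. If $h^*\ge32$, this run contains a completed block of length $(h^*)^2/16\le m$, so $8h^*\le32\sqrt m$. If $h^*=16$, its only block has $\Delta\le n\le\min\{m,64\}\le8\sqrt m$. Altogether,
$$G\ge m-32\sqrt m-48\log_2(1/H)-240.$$

*Conclusion.* Let $M$ be the total number of updates. Lemma 1 and the Cauchy–Schwarz inequality give
$$M\le L+4W\sqrt{W^2+L}+4\eta M+32\sqrt{NkM}+V^2+292\Lambda.\tag{7}$$
Since $4\eta\le1/2$ and $32\sqrt{NkM}\le M/4+1024Nk$, we first obtain $M=O(L+W^2+\Lambda)$. Consequently,
$$4\eta M=O\big(W\sqrt{W^2+L}+\Lambda\big),\qquad \sqrt{NkM}=O\big(\sqrt{NkL}+W^2+\Lambda\big).$$
Substitute these into (7) and add the at most $Nk$ rounds with a new rank. ∎

### A.4 Proof of Theorem 3

We give three adversaries, each of which makes every round a mistake. The first two are the usual orthogonal-instance and bisection constructions.

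*(a) The weights.* Present orthonormal instances $\mathbf e_1,\dots,\mathbf e_m$ to task 1, where
$$m=\lfloor L+(W^2+W\sqrt L)/2\rfloor\le d.$$
Each time, choose a rank in $\{1,2\}$ different from the prediction. Take $b^1[1]=0$, the other thresholds large, and
$$\mathbf w^1=\min\{1,W/\sqrt m\}\sum_tl_t[1]\,\mathbf e_t.$$
Its norm is at most $W\le U+V$, so it can be split between $\mathbf u$ and $\mathbf v^1$. The loss is $\max\{0,m-W\sqrt m\}$. This is at most $L$ because $m\le L+W^2/2+(W/2)\sqrt{W^2+4L}$.

For the other two adversaries, take $\mathbf u=U\mathbf e_1$ and $\mathbf v^i=0$. The instance $(s/U)\mathbf e_1$ has score $s\in[-U,U]$. Divide this range into consecutive equal intervals $I_1,\dots,I_{k-1}$, each of length greater than 4.

We treat the $K=N(k-1)$ pairs $(i,r)$ in turn. For pair $(i,r)$ we use scores in $I_r$ and ranks in $\{r,r+1\}$. We place $b^i[r]$ in $I_r$ at distance at least 1 from its ends. The other thresholds then incur no loss on these examples.

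Once the thresholds are fixed, an instance lying exactly on one of them forces a mistake at loss 1. We use such instances to spend the integer part of any remaining loss budget.

*(b) Locating the thresholds.* Let $q=\lfloor\log_2(U/(k-1))\rfloor\ge1$. Place $2^q$ candidate thresholds in $I_r$, spaced 2 apart and starting at distance 1 from its left end. Present the midpoint of the two central surviving candidates, contradict the prediction, and keep the consistent half. This forces $q$ mistakes per pair at zero loss. In total there are at least $L-1+Kq$ mistakes, and $Kq=\Omega(\Lambda)$.

*(c) Noise at the thresholds.* Assume $L\ge K$, since otherwise $\sqrt{KL}\le Kq$ and (b) suffices. Play $m=\lfloor L/K\rfloor$ rounds for each pair. Measure scores from the center of $I_r$. The threshold will be $b=\pm1/4$.

In each round and for each $s\in[-1/2,1/2]$, let $f(s)=1$ if the learner would predict at most $r$, and $f(s)=-1$ otherwise. Presenting score $s$ with sign $l[r]=f(s)$ forces a mistake. Let $\xi=\pm1$ be a fresh fair coin.

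- If $f$ is a constant $l$, present $s=l/2$. The comparator's margin $l(s-b)$ is at least $1/4\ge-\xi b$.
- Otherwise, for any fixed $\delta>0$, there are points $s^+,s^-$ within distance $\delta$ with $f(s^\pm)=\pm1$. Choose them before seeing $\xi$, and present $s^\xi$. The margin is at least $\xi s^+-\delta-\xi b$, and $\mathbb E[\xi s^+]=0$.

After the $m$ rounds, choose $b$ so that $-b\sum\xi=|\sum\xi|/4$. Hölder's inequality, with the second and fourth moments of the sum, gives $\mathbb E|\sum\xi|\ge\sqrt{m/3}$. For small $\delta$, the expected total margin is therefore at least $\sqrt m/8$.

Every margin is at most $3/4$, so each loss equals one minus the margin. Some outcome of the coins thus gives $Km$ mistakes with loss at most $Km-K\sqrt m/8$. Spending the remaining budget yields at least
$$L-1+K\sqrt m/8\ \ge\ L-1+\sqrt{KL}/12$$
mistakes.

Take the best of the three adversaries. The rounding loss of 1 is absorbed because $W^2\ge16$. ∎

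### A.5 Proof of Corollary 1

Create all $N(k-1)$ staircase units at the start, each with seed $\mathbf 0$ and $H=1/U$. Predict one plus the number of positive votes. Update all wrong units simultaneously, with $\eta=1/(4(k-1))$. The rank loss is at most the total number $M$ of unit updates.

In each round,
$$\Big\|\sum\mathbf g\Big\|^2\le(k-1)\sum\|\mathbf g\|^2,\qquad \|\mathbf g\|\le1.$$
The right side of (4) therefore becomes $2(k-1)W^2+M/4$. Inequality (5) still holds, and each $\phi_{t,r}$ is charged at most once. Each seed costs
$$H|\rho_0|\le(\|\mathbf w^i\|+2)/U\le4+\|\mathbf v^i\|^2.$$
Together with (6), this gives $M=O(L+kW^2+Nk\log U)$.

For the lower bound, use only the ranks 1 and $k$, with all thresholds of a task equal. The comparator's loss is then $k-1$ times its binary loss. Round the learner's prediction to the nearer extreme. Each mistake of this binary learner costs rank loss at least $(k-1)/2$. Now apply Theorem 3 with two ranks and loss budget $L/(k-1)$. ∎

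### A.6 Proof of Theorem 4

Put $\kappa=k-1$. Every example will have rank 1 (sign $l=-1$) or rank $k$ (sign $l=1$) and will be a mistake. By induction, the learner's thresholds for task $i$ keep a common value $\beta_i$, and $R=[k-1]$ in every round. Rescaling the trajectory, we may assume that $A_{11}=1$ and $B_{11}\le1$.

Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_N$ and put $\omega_i=\hat{\mathbf w}^i\cdot\mathbf e_0$. For $i\ge1$, only task $i$ will use $\mathbf e_i$. The comparator has $\mathbf u=U\mathbf e_0$, and all its thresholds for task $i$ equal $U\sigma_i/2$. The signs $\sigma_i$ are chosen in the first phase.

*Phase 1.* Present $\mathbf e_i/3$ to each task $i$ in turn, with the sign $l$ that contradicts the prediction. Set $\sigma_i=-l$. The comparator has zero loss, and afterwards $|\hat{\mathbf w}^i\cdot\mathbf e_i|=\kappa/3$.

*Phase 2.* Suppose there are $i$ and $l$ such that $s=\sigma_i/2+l/U$ satisfies
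$$l(\omega_is-\beta_i)<2\kappa/9.\tag{8}$$
Present to task $i$, with sign $l$, the instance
$$\mathbf x=s\,\mathbf e_0-\tfrac23\,l\,\operatorname{sign}(\hat{\mathbf w}^i\cdot\mathbf e_i)\,\mathbf e_i.$$
Here $|s|\le2/3$, so $\|\mathbf x\|\le1$. The comparator's margin is exactly 1. The second component lowers the learner's margin by $2\kappa/9$, so the learner errs. The update reverses the sign of $\hat{\mathbf w}^i\cdot\mathbf e_i$ and preserves its magnitude.

Repeat this step as long as possible. If it never stops, we are done. Otherwise let $M$ be the total number of rounds.

Write $\boldsymbol\omega=A\mathbf p$ and $\boldsymbol\beta=B\mathbf q$, where a round of task $i$ adds $\kappa ls$ to $p_i$ and $-l$ to $q_i$. In Phase 1, $s=0$. The quantity
$$E=\mathbf p^\top A\mathbf p/\kappa+\mathbf q^\top B\mathbf q$$
changes in each round by $2l(\omega_is-\beta_i)+\kappa s^2+B_{11}$. This change is at most 1 in Phase 1, and at most $8\kappa/9+1\le2\kappa$ in Phase 2. Since $\mathbf q=\boldsymbol\sigma$ after Phase 1, we have
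$$\boldsymbol\sigma^\top B\boldsymbol\sigma\le N,\qquad\text{and at the end}\qquad\mathbf q^\top B\mathbf q\le2\kappa M.$$

At the end, (8) fails for every $i$ and both signs. Adding the two resulting inequalities gives $\omega_i\ge2\kappa U/9$. The inequality for $l=-\sigma_i$ then gives
$$\sigma_i\beta_i\ge(1/2-1/U)\,\omega_i\ge2\kappa U/27.$$
By the Cauchy–Schwarz inequality for the form $B$,
$$\frac{2\kappa UN}{27}\le\boldsymbol\sigma^\top B\mathbf q\le\sqrt{2\kappa NM}.$$
Hence $M\ge2\kappa NU^2/729$. ∎

### A.7 Proof of Theorem 5

Restrict to the unit sphere $S^3$ of a four-dimensional subspace, with its uniform probability measure. Let $\mathbb E_t$ denote expectation over a uniformly random pair $(\boldsymbol\omega,\mathbf x)$ of unit vectors with $\boldsymbol\omega\cdot\mathbf x=t$.

We use the Funk–Hecke formula [6]. On $S^3$ it states that averaging over the points at inner product $t=\cos\vartheta$ multiplies spherical harmonics of degree $n$ by
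$$P_n(t)=\frac{\sin((n+1)\vartheta)}{(n+1)\sin\vartheta}.$$
For $|t|\le1/2$,
$$|P_n'(t)|\le\frac1{\sin^2\vartheta}+\frac{|\cos\vartheta|}{\sin^3\vartheta}\le3.$$
Expanding vector-valued functions $f,g\in L^2$ in harmonics, we conclude that
$$t\mapsto\mathbb E_t\langle f(\boldsymbol\omega),g(\mathbf x)\rangle\ \text{ is }3\|f\|_2\|g\|_2\text{-Lipschitz on }[-\tfrac12,\tfrac12].\tag{9}$$

Let $p=\lfloor U/12\rfloor\ge U/24$, and put $t_j=-1/2+j/(3p)$ for $0\le j\le3p$. Let $a_j$ be the midpoint of $[t_{j-1},t_j]$. Its distance from both ends is at least $2/U$.

To avoid any measurability assumption on $\Phi$, let $[\cdot]$ round measurably to a finite $1/(2U)$-net of $S^3$. Rounding both vectors changes their inner product by at most $1/U$. For $J\in\{1,\dots,3p\}^N$, let $\theta(\boldsymbol\omega,J)$ be the assumed separator for $\mathbf u=U[\boldsymbol\omega]$ and $b^i=Ua_{J_i}$. Put $\psi_i(\mathbf x)=\Phi(i,[\mathbf x])$. Then
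$$\langle\theta(\boldsymbol\omega,J),\psi_i(\mathbf x)\rangle\ \begin{cases}\ge1&\text{if }\boldsymbol\omega\cdot\mathbf x\ge t_{J_i},\\ \le-1&\text{if }\boldsymbol\omega\cdot\mathbf x\le t_{J_i-1}.\end{cases}\tag{10}$$

Choose $J$ uniformly and define
$$\bar\theta(\boldsymbol\omega)=\mathbb E_J\,\theta(\boldsymbol\omega,J),\qquad f_{i,j}(\boldsymbol\omega)=\mathbb E_J[\theta(\boldsymbol\omega,J)\mid J_i=j]-\bar\theta(\boldsymbol\omega).$$
The coordinates of $J$ are independent, so the functions $f_{i,J_i}$ are projections of $\theta$ onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_i\mathbb E_J\|f_{i,J_i}\|_2^2\le\Gamma^2$. Hence there is a task $i$ for which $\varepsilon_j=\|f_{i,j}\|_2$ satisfies
$$\frac1{3p}\sum_{j=1}^{3p}\varepsilon_j\le\frac\Gamma{\sqrt N}.\tag{11}$$

For this task, set
$$F(t)=\mathbb E_t\langle\bar\theta(\boldsymbol\omega),\psi_i(\mathbf x)\rangle,\qquad F_j(t)=\mathbb E_t\langle f_{i,j}(\boldsymbol\omega),\psi_i(\mathbf x)\rangle.$$
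By (10), $F+F_j\ge1$ for $t\ge t_j$, and $F+F_j\le-1$ for $t\le t_{j-1}$. Also $|F_j|\le\varepsilon_j$, and $F_j$ is $3\varepsilon_j$-Lipschitz on $[-1/2,1/2]$ by (9).

It follows that $F(t_j)-F(t_{j-1})\ge2-\varepsilon_j/p$. Summing over the middle third of the indices,
$$F(t_{2p})-F(t_p)\ge2p-\frac1p\sum_{p<j\le2p}\varepsilon_j.$$
On the other hand, $F(t_p)\ge-\varepsilon_j$ for every $j\le p$, and $F(t_{2p})\le\varepsilon_j$ for every $j>2p$. Averaging over these two thirds,
$$F(t_{2p})-F(t_p)\le\frac1p\sum_{j\le p}\varepsilon_j+\frac1p\sum_{j>2p}\varepsilon_j.$$
The last two displays and (11) give $2p\le3\Gamma/\sqrt N$. Thus $\Gamma\ge U\sqrt N/36$. ∎
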